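# Convergence thresholds for asynchronous two-stage methods with ordered communication

Claude

*Autonomous unpublished manuscript*

**Summary.** The totally asynchronous two-stage method of Frommer and Szyld is studied without sign conditions on the matrix. Delays may be unbounded, but it is assumed that each block belongs to one processor, and that no processor returns to an older iterate after using a newer one. For inner splittings $M_i=F_i-G_i$ with $O\prec M_i\preceq F_i\preceq\kappa M_i$ and at least $s$ inner iterations, the largest coupling between the blocks (in energy norms) which guarantees convergence is shown to be of exact order $1/\ln\ln(16+\kappa/s)$. The divergent examples are positive definite and have two blocks. For inner iterations which contract by a factor $\alpha$ in arbitrary norms, the threshold is found exactly for odd $s$, and it tends to $1/(1+2\alpha)$ as $s\to\infty$. The corresponding limit for the outer asynchronous method is one.

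*Mathematics Subject Classification:* 65F10, 65Y05

## 1. Introduction and preliminaries

We are concerned with a nonsingular linear system

$$Ax=b \tag{1}$$

whose unknowns are divided into $q$ blocks. A block two-stage method is specified by an outer splitting $A=M-N$, with $M=\operatorname{diag}(M_i)$ and $N=(N_{i\ell})$, and by inner splittings $M_i=F_i-G_i$. We write $R_i=F_i^{-1}G_i$ and $B=(B_{i\ell})=M^{-1}N$.

Frommer and Szyld [11] introduced two asynchronous forms of this method. In the outer asynchronous form, a processor reads the other blocks once per outer iteration. In the totally asynchronous form, it reads them at every inner step. We describe both using local counters. Processor $i$ owns block $i$, numbers its inner steps $t=1,2,\ldots$, and ends its $p$-th outer iteration at step $t_i(p)$, where $0=t_i(0)<t_i(1)<\cdots$.

**Algorithm 1.1.** (Totally Asynchronous Two-stage) Given $x_0$, processor $i$ sets $y_i(0)=x_0^{(i)}$ and solves, for $t=1,2,\ldots$,

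$$F_iy_i(t)=G_iy_i(t-1)+\sum_{\ell=1}^q N_{i\ell}\,z_\ell(r_{i\ell}(t))+b^{(i)}. \tag{2}$$

Here $z_\ell(p)=y_\ell(t_\ell(p))$ is the $p$-th outer iterate of block $\ell$.

The method is outer asynchronous if the indices $r_{i\ell}(t)$ are constant during each outer iteration. It has *at least $s$ inner iterations* if $t_i(p)-t_i(p-1)\ge s$ for all $i,p$. We call the schedule *ordered* if

- (i) all inner steps can be arranged in one sequence in which every vector is computed before it is used,
- (ii) $r_{i\ell}(t)\to\infty$ as $t\to\infty$, and
- (iii) $r_{i\ell}(t)$ is nondecreasing in $t$.

Conditions (i) and (ii) are those of [11]. Condition (iii) is not imposed there, but it holds whenever each processor uses the newest iterates it has received, which is the purpose of the method. Iterates may be skipped, and no bound on delays or relative speeds is assumed.

In [11], both methods are shown to converge for any number of inner iterations, for suitable splittings of monotone matrices and $H$-matrices; see [4] for multisplittings. We ask how far this remains true when the entrywise hypotheses are replaced by a bound on the interaction of the blocks. Given a norm on each block, let

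$$\beta=(\|B_{i\ell}\|)\in\mathbb R^{q\times q},\qquad \gamma=\rho(\beta),\qquad \alpha=\max_i\|R_i\|,$$

where $\rho$ is the spectral radius. We call $\gamma$ the *coupling*. The inequality $\gamma<1$ is a block $H$-matrix condition; cf. Robert [15]. Below, $\preceq$ denotes the semidefinite ordering of symmetric matrices.

**Definition 1.2.** The inner splittings are *$\kappa$-symmetric* if $M_i$ and $F_i$ are symmetric and $O\prec M_i\preceq F_i\preceq\kappa M_i$ for all $i$. In this case we always use the norms $(u^{\mathrm T}M_iu)^{1/2}$. By $\gamma_*(\kappa,s)$ we denote the supremum of all $g$ with the following property: Algorithm 1.1 converges for all problems with $\kappa$-symmetric inner splittings and $\gamma\le g$, all initial vectors, and all ordered schedules with at least $s$ inner iterations.

For such splittings $I-R_i$ is self-adjoint, with spectrum in $[1/\kappa,1]$. Examples are symmetric Gauss–Seidel, SSOR and sufficiently damped Richardson iterations. The matrix $A$ need not be symmetric.

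The standard tool in this setting is contraction in a weighted block max-norm; see [3], [8], [9], [11, Theorem 3.2] and, for block diagonally dominant positive definite matrices, Ubl and Hale [16]. It shows that the outer asynchronous method converges if

$$\alpha^s+(1+\alpha^s)\gamma<1. \tag{3}$$

Thus enough inner iterations handle any $\gamma<1$, as in the synchronous theory of Nichols [14]; see also [10]. For the totally asynchronous method the argument has to be applied to single inner steps. In terms of our parameters it gives $\gamma<(1-\alpha)/(1+\alpha)$, or $\gamma<1/\kappa$ in the symmetric case. Summing the norms of $R_i^j(I-R_i)$ improves the last bound to order $1/\ln\kappa$. The results of [1] and [5] cover general positive definite matrices, but they require random updates and bounded delays.

Our main result is

$$\frac1{62+9\ln\bigl(6+\log_2^+(\kappa/s)\bigr)}\ \le\ \gamma_*(\kappa,s)\ \le\ \frac{\pi+o(1)}{\ln\ln(\kappa/s)}, \tag{4}$$

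where $\log_2^+=\max(\log_2,0)$. The first inequality holds for all $\kappa$ and $s$, and is proved in Sect. 3. The second holds as $\kappa/s\to\infty$, and is proved in Sect. 4. So the admissible coupling does not depend on the number or size of the blocks, and it decreases only doubly logarithmically with $\kappa$. Nevertheless, no fixed positive coupling is safe for all $\kappa$. In Sect. 2 we treat arbitrary norms, and find the exact threshold for odd $s$. In both settings there are problems with $\gamma<1$ on which the totally asynchronous method can diverge however many inner iterations are required. To our knowledge these thresholds are new.

We close this section with three known facts. Let $\mathcal D_n$, $n\in\mathbb Z$, be the set of dyadic intervals $[k2^{-n},(k+1)2^{-n})$, $k\in\mathbb Z$. For such an interval $I$, let $\varphi_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

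**Lemma 1.3.** *(a) A matrix with absolute row sums at most $c_1$ and absolute column sums at most $c_2$ has norm at most $\sqrt{c_1c_2}$ on square summable sequences with values in an inner product space.*

*(b) If $\Phi_0$ is symmetric of order $k$ and $\|\Phi-\Phi_0\|_2\le\eta$, then $\rho(\Phi)\ge\rho(\Phi_0)-2k\eta$.*

*(c) For $f,\psi\in L^2(\mathbb R)$ we have $\int f\psi=\sum_I|I|^{-1}\int f\varphi_I\int\psi\varphi_I$, the sum being over all dyadic intervals.*

*Proof.* Part (a) is Schur's test, a consequence of the Cauchy–Schwarz inequality. For (b), all eigenvalues along the segment from $\Phi_0$ to $\Phi$ lie in the $k$ discs of radius $\eta$ around the eigenvalues of $\Phi_0$ [2]. By continuity, each component of the union of these discs contains an eigenvalue of $\Phi$. Part (c) is Parseval's identity for the Haar basis [7, Chap. 1]. □

## 2. Contractive inner iterations

Our analysis follows the changes of the outer iterates rather than their errors. By (iii), each change enters the right hand side of another processor exactly once.

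Assume that the schedule is ordered and that $\alpha<1$. Subtracting the solution, we may take $b=0$. Then (2) becomes

$$y_i(t)=R_iy_i(t-1)+(I-R_i)\sum_\ell B_{i\ell}z_\ell(r_{i\ell}(t)). \tag{5}$$

For $p\in\mathbb N=\{1,2,\ldots\}$ let

$$\xi_i(p)=z_i(p)-z_i(p-1),\qquad a_{i\ell}(p)=\min\{t\ge1: r_{i\ell}(t)\ge p\}.$$

The sequence $a_{i\ell}$ is nondecreasing and tends to infinity. By (iii),

$$z_\ell(r_{i\ell}(t))=z_\ell(0)+\sum_{p:\,a_{i\ell}(p)\le t}\xi_\ell(p).$$

With $v=(B-I)x_0$ and $k_+=\max(k,0)$, the solution of (5) is therefore

$$y_i(t)=y_i(0)+(I-R_i^t)v^{(i)}+\sum_{\ell,p}\Bigl(I-R_i^{(t-a_{i\ell}(p)+1)_+}\Bigr)B_{i\ell}\,\xi_\ell(p).$$

For a nondecreasing unbounded sequence $a:\mathbb N\to\mathbb N$ define

$$(W_{i,a}\xi)(p')=\sum_p\Bigl(R_i^{(t_i(p'-1)-a(p)+1)_+}-R_i^{(t_i(p')-a(p)+1)_+}\Bigr)\xi(p). \tag{6}$$

We write $W_{i\ell}$ if $a=a_{i\ell}$, and $W_{i0}$ if $a(p)=p$. Let $\delta=(1,0,0,\ldots)$, and let matrices act on sequences term by term. Taking differences gives

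$$\xi_i=W_{i0}(v^{(i)}\delta)+\sum_{\ell=1}^qW_{i\ell}B_{i\ell}\xi_\ell.$$

The coefficient of $\xi_\ell(p)$ in the equation for $\xi_i(p')$ vanishes unless $z_\ell(p)$ is computed before $z_i(p')$. By (i), the system is thus strictly triangular. Hence $\xi_i=\sum_{m\ge0}\xi_i^m$, with finitely many nonzero terms in each entry, where

$$\xi_i^0=W_{i0}(v^{(i)}\delta),\qquad \xi_i^{m+1}=\sum_{\ell=1}^qW_{i\ell}B_{i\ell}\xi_\ell^m. \tag{7}$$

We use the norms

$$\|\xi\|_1=\sum_p\|\xi(p)\|,\qquad \|\xi\|_*=\sup_p\|\xi(1)+\cdots+\xi(p)\|\le\|\xi\|_1.$$

**Lemma 2.1.** *Let $\alpha<1$, and let there be at least $s$ inner iterations. Then $W_{i,a}$ preserves the sum of an absolutely summable sequence, and $\|W_{i,a}\xi\|_1\le g\|\xi\|_1$ with*

$$g=1+\frac{2\alpha}{1-\alpha^s}. \tag{8}$$

*For $\kappa$-symmetric inner splittings one may also take*

$$g=\sqrt2+\frac{2\alpha^{s+1}}{1-\alpha^s}. \tag{9}$$

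*Proof.* It suffices to consider a sequence with a single nonzero entry $u=\xi(p)$. Let $n_1<n_2<\cdots$ be the positive values of $t_i(p')-a(p)+1$, so that $n_h\ge1+(h-1)s$. Apart from zeros, the entries of $W_{i,a}\xi$ are $(I-R_i^{n_1})u$ and $(R_i^{n_h}-R_i^{n_{h+1}})u$, $h\ge1$. They add up to $u$, and their norms add up to at most

$$\|(I-R_i^{n_1})u\|+\|R_i^{n_1}u\|+\frac{2\alpha^{s+1}}{1-\alpha^s}\|u\|.$$

The sum of the first two terms is at most $(1+2\alpha)\|u\|$, which gives (8). In the symmetric case their squares add up to at most $\|u\|^2$, which gives (9). □

**Lemma 2.2.** *Let the schedule be ordered, $\alpha<1$ and $\gamma<1$. If $\sum_m\|\xi_i^m\|_*<\infty$ for all $i$, then $z_i(p)\to0$ for all $i$.*

*Proof.* By Lemma 2.1 and (7), the sequence $\xi_i^m$ is absolutely summable with sum $(B^mv)^{(i)}$. Also $\rho(B)\le\gamma<1$. Dominated convergence gives

$$z_i(p)=x_0^{(i)}+\sum_m\sum_{p'\le p}\xi_i^m(p')\ \longrightarrow\ \bigl(x_0+(I-B)^{-1}v\bigr)^{(i)}=0.\qquad\square$$

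**Theorem 2.3.** *Let $\alpha<1$ and $\gamma g<1$, where $g$ is given by (8), or by (9) if the inner splittings are $\kappa$-symmetric. Then Algorithm 1.1 converges to $A^{-1}b$ for every initial vector and every ordered schedule with at least $s$ inner iterations.*

*Proof.* By (7) and Lemma 2.1, $\|\xi_i^m\|_1\le g^{m+1}\sum_\ell(\beta^m)_{i\ell}\|v^{(\ell)}\|$. This is summable in $m$, so Lemma 2.2 applies. □

The bound (8) is attained by a symmetric $M$-matrix of order two, with overrelaxation as the inner method.

**Theorem 2.4.** *Let $\alpha,\gamma\in(0,1)$ and*

$$A=\begin{bmatrix}1&-\gamma\\-\gamma&1\end{bmatrix},\qquad M=I,\qquad F_1=F_2=\frac1{1+\alpha}.$$

*If $\gamma\bigl(1+2\alpha/(1+(-\alpha)^s)\bigr)\ge1$, then Algorithm 1.1 fails to converge for some initial vector and some ordered schedule with exactly $s$ inner iterations.*

*Proof.* Here $R_i=-\alpha$. Take $t_i(p)=ps$ and $r_{i\ell}(t)=(\lfloor t/s\rfloor-1)_+$. Thus each outer iterate arrives just before the last inner step of the next outer iteration. For $b=0$ and $x_0=(1,-1)^{\mathrm T}$ we have $z_1=-z_2=:z$. With $\zeta=(-\alpha)^s$ and $z(-1):=z(0)=1$, equation (5) gives

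$$z(p+1)=\bigl(\zeta-\gamma(1+\alpha)\bigr)z(p)+\gamma(\alpha+\zeta)z(p-1),\qquad p\ge0.$$

The monic characteristic polynomial $f$ satisfies

$$f(-1)=1+\zeta-\gamma(1+2\alpha+\zeta)\le0,\qquad f(1)=(1-\zeta)(1+\gamma)>0.$$

So it has roots $\lambda_1\le-1$ and $\lambda_2\ne1$. Then $z(p)-\lambda_2z(p-1)=\lambda_1^p(1-\lambda_2)$ does not tend to zero. □

For odd $s$, the exact threshold in terms of $\alpha$ is therefore $(1-\alpha^s)/(1+2\alpha-\alpha^s)$. For $s=1$ this is the overrelaxation bound of Chazan and Miranker [6]. As $s\to\infty$ through all integers, the threshold tends to $1/(1+2\alpha)$. In particular, if $\gamma\le1/3$, every contractive inner method succeeds on ordered schedules once enough inner iterations are made, and $1/3$ cannot be increased. If $1/(1+2\alpha)<\gamma<1$ and $s$ is large, then (3) holds. The failure in Theorem 2.4 is then caused solely by the use of newer data in the last inner step.

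## 3. Symmetric inner iterations

The bound (9) is effective when $s$ is large compared with $\kappa$, but otherwise it can grow like $\kappa/s$. In this section we reduce the growth to $\ln\ln(\kappa/s)$.

**Theorem 3.1.** *Let the inner splittings be $\kappa$-symmetric, let $\Lambda=6+\log_2^+(\kappa/s)$, and assume that*

$$\gamma\,(62+9\ln\Lambda)<1.$$

*Then Algorithm 1.1 converges to $A^{-1}b$ for every initial vector and every ordered schedule with at least $s$ inner iterations.*

The proof has two parts, each responsible for one logarithm. We show that operators which cut every increment into $L$ orthogonal pieces cost a factor $O(\ln L)$ each. We then write (6) as an average of such operators, with $L$ of order $\Lambda$.

**Definition 3.2.** Let $P_0,\ldots,P_J$ be orthogonal projections with sum $I$ on a finite-dimensional inner product space. Let $\sigma_0,\ldots,\sigma_J:\mathbb N\to\mathbb N$ be nondecreasing. The operator

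$$(S\xi)(p')=\sum_j\ \sum_{p:\,\sigma_j(p)=p'}P_j\xi(p)$$

is a *spreading of order $L$* if each set $\Sigma(p)=\{\sigma_0(p),\ldots,\sigma_J(p)\}$ has at most $L$ elements.

**Lemma 3.3.** *Let $0<\varepsilon\le1/4$ and $c(\varepsilon)=2.05/\varepsilon+10.4$. Let $S_h$ be a spreading of order $L_h$ on a space $V_h$, $h=0,\ldots,m$. Let $U_h:V_{h-1}\to V_h$, $h=1,\ldots,m$, be linear. Then for all $u\in V_0$*

$$\|S_mU_m\cdots S_1U_1S_0(u\delta)\|_*\le\frac{\|u\|}{2^\varepsilon-1}\ \prod_{h=1}^m\|U_h\|\ \prod_{h=0}^m c(\varepsilon)L_h^\varepsilon.$$

The dyadic decomposition in the proof goes back to the Menshov–Rademacher inequality; see [12]. Here the time axis is reweighted after each factor, so that the lengths of the sequences do not enter the estimate.

*Proof.* Let $\xi$ be finitely supported. A *weight* for $\xi$ is a finitely supported probability vector $\mu$ on $\mathbb N$ which is positive on the support of $\xi$. Divide $[0,1)$, from left to right, into intervals $X_p$ of length $\mu(p)$. Let $f=\xi(p)/\mu(p)$ on each nonempty $X_p$, and $f=0$ outside $[0,1)$. Define

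$$c_I=\int f\varphi_I,\qquad e_n=\Bigl(\sum_{I\in\mathcal D_n}\|c_I\|^2\Bigr)^{1/2},\qquad |\xi|_\mu=\sum_{n\in\mathbb Z}2^{\varepsilon n}e_n.$$

We claim that

$$|U\xi|_\mu\le\|U\|\,|\xi|_\mu,\qquad |u\delta|_\delta=\frac{\|u\|}{2^\varepsilon-1},\qquad \|\xi\|_*\le|\xi|_\mu. \tag{10}$$

The first relation is clear. In the second, the only nonzero coefficients are $c_I=u$ for $I=[0,2^k)$, $k\ge1$. For the third, Lemma 1.3 (c) expresses any partial sum of $\xi$ as

$$\int_0^xf=\sum_Ic_I\,|I|^{-1}\int_0^x\varphi_I,\qquad x\in[0,1].$$

At most one $I\in\mathcal D_n$ contributes, and the factor multiplying $c_I$ has modulus at most $\min(1/2,2^n)\le2^{\varepsilon n}$.

In view of (10), it suffices to find, for a spreading $S$ of order $L$, a weight $\mu'$ for $S\xi$ with

$$|S\xi|_{\mu'}\le c(\varepsilon)L^\varepsilon|\xi|_\mu. \tag{11}$$

We obtain $\mu'$ by distributing each $\mu(p)$ equally over $\Sigma(p)$. Then

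$$\sum_{p:\,\sigma_j(p)=p'}\mu(p)\le L\mu'(p')\qquad\text{for all }j,p'. \tag{12}$$

Let $X'_p$, $c'_I$, $e'_n$ refer to $S\xi$ and $\mu'$. For a dyadic interval $I'$, define $\psi_{j,I'}$ on each nonempty $X_p$ as the mean of $\varphi_{I'}$ over $X'_{\sigma_j(p)}$, and let it vanish outside $[0,1)$. Then

$$\sum_{I'\in\mathcal D_{n'}}|\psi_{j,I'}|\le1,\qquad \int|\psi_{j,I'}|\le L|I'|,\qquad \operatorname{Var}\psi_{j,I'}\le4, \tag{13}$$

where Var is the total variation on $\mathbb R$. The first bound holds because $\sum_{I'\in\mathcal D_{n'}}|\varphi_{I'}|=1$. The second follows from (12). For the third, choose a point $x_{p'}$ in each nonempty $X'_{p'}$. Since $\sigma_j$ is nondecreasing, the sequence $\varphi_{I'}(x_{\sigma_j(p)})$, with a zero added at each end, has variation at most $\operatorname{Var}\varphi_{I'}=4$. Averaging over the choice of the points gives the bound.

By the definition of $S$ and Lemma 1.3 (c),

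$$c'_{I'}=\sum_jP_j\int f\psi_{j,I'}=\sum_j\sum_I\omega^j_{I'I}P_jc_I,\qquad \omega^j_{I'I}=|I|^{-1}\int\varphi_I\psi_{j,I'}.$$

The number $|\omega^j_{I'I}|$ is at most the mean of $|\psi_{j,I'}|$ on $I$. It is also at most half the oscillation of $\psi_{j,I'}$ on $I$. Hence (13) implies

$$\sum_{I'\in\mathcal D_{n'}}|\omega^j_{I'I}|\le1,\qquad \sum_{I\in\mathcal D_n}|\omega^j_{I'I}|\le\min(2,L2^{n-n'})\quad(I'\in\mathcal D_{n'}).$$

For fixed $n,n'$ we apply Lemma 1.3 (a) to each $j$ and add the squares, using the orthogonality of the $P_j$. The triangle inequality in $n$ then gives

$$e'_{n'}\le\sum_n\min(2,L2^{n-n'})^{1/2}e_n.$$

Therefore $|S\xi|_{\mu'}$ is at most $|\xi|_\mu$ times

$$\sum_{d\in\mathbb Z}2^{\varepsilon d}\min(2,L2^{-d})^{1/2}\le\sqrt2\,L^\varepsilon\Bigl(\frac1{1-2^{-\varepsilon}}+\frac1{1-2^{\varepsilon-1/2}}\Bigr),$$

where we have split the sum at $d=\log_2(L/2)$. The two fractions are at most $1+1/(\varepsilon\ln2)$ and $6.3$, respectively. This proves (11). □

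**Lemma 3.4.** *Let the inner splittings be $\kappa$-symmetric, and let there be at least $s$ inner iterations. Put $w_1=1$ and $w_k=2^{-k}$ for $k\ge2$. On absolutely summable sequences,*

$$W_{i,a}=\sum_{k\ge1}\mathbb E[S_k]\,C_k, \tag{14}$$

*where $C_k$ is a matrix with $\|C_k\|\le w_k$, and $S_k$ is a random spreading whose order $L_k$ satisfies $\mathbb EL_k\le4+k+\log_2^+(\kappa/s)$.*

*Proof.* For $j=0,\ldots,J=\lfloor\log_2\kappa\rfloor$, let $P_j$ be the spectral projection of $I-R_i$ for the interval $(2^{-j-1},2^{-j}]$. The self-adjoint matrix $\Theta=\sum_j2^j(I-R_i)P_j$ has its spectrum in $(1/2,1]$. Hence $C_k=\Theta(I-\Theta)^{k-1}$ has norm at most $w_k$.

Let $D_{jk}$ be the time of the $k$-th success in independent trials with success probability $2^{-j}$. Define $S_k$ by the projections $P_j$ and the nondecreasing maps

$$\sigma_{jk}(p)=\min\{p': t_i(p')\ge a(p)-1+D_{jk}\}.$$

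Let $\lambda$ be an eigenvalue of $I-R_i$ on the range of $P_j$, and let $\theta=2^j\lambda$. If each success is retained independently with probability $\theta$, the time of the first retained success is geometric with parameter $\lambda$. Thus for every integer $n$

$$\sum_k\theta(1-\theta)^{k-1}\,\mathbb P(D_{jk}\le n)=1-(1-\lambda)^{n_+}.$$

Now $\sigma_{jk}(p)=p'$ means that $t_i(p'-1)-a(p)+1<D_{jk}\le t_i(p')-a(p)+1$. Comparison with (6) proves (14) on each eigenspace. The sum and the expectations converge absolutely, because $\|S_k\xi\|_1\le(J+1)\|\xi\|_1$.

Let $p_0$ be the least index with $t_i(p_0)\ge a(p)$. If $D_{jk}\le s$, then $\sigma_{jk}(p)\in\{p_0,p_0+1\}$. So $S_k$ has order $L_k=2+\#\{j:D_{jk}>s\}$. Since $\mathbb ED_{jk}=k2^j$, Markov's inequality gives

$$\mathbb EL_k\le2+\sum_{j=0}^J\min(1,k2^j/s)\le5+\log_2^+(k\kappa/s).$$

Indeed, at most $1+\log_2^+(k\kappa/s)$ terms equal one, and the others add up to less than two. Finally, $\log_2k\le k-1$. □

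*Proof of Theorem 3.1.* Take $\varepsilon=1/(\ln\Lambda+2.25)<1/4$. We have $\sum_kw_k=3/2$ and $\sum_kkw_k=5/2$. By Lemma 3.4 and Jensen's inequality,

$$c(\varepsilon)\sum_kw_k\,\mathbb E[L_k^\varepsilon]\le\tfrac32c(\varepsilon)\Lambda^\varepsilon\le\tfrac32e\,c(\varepsilon)\le62+9\ln\Lambda=:g.$$

By (7), $\xi_i^m$ is the sum, over $i_0,\ldots,i_{m-1}$ and with $i_m=i$, of the sequences

$$W_{i_mi_{m-1}}B_{i_mi_{m-1}}\cdots W_{i_1i_0}B_{i_1i_0}W_{i_00}(v^{(i_0)}\delta).$$

We substitute (14) for each of the $m+1$ operators $W$, with independent random choices. Applying Lemma 3.3 to every realization and then summing, we obtain

$$\|\xi_i^m\|_*\le\frac{g^{m+1}}{2^\varepsilon-1}\sum_\ell(\beta^m)_{i\ell}\|v^{(\ell)}\|.$$

Since $g\gamma<1$, Lemma 2.2 completes the proof. □

## 4. Divergence for positive definite matrices

We now show that the double logarithm cannot be removed. Our examples have the form

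$$A=\begin{bmatrix}I&-\tau H\\-\tau H&I\end{bmatrix},\qquad M=I,\qquad F_1=F_2=(I-R)^{-1}, \tag{15}$$

where $0<\tau<1$, $H=H^{\mathrm T}$, $\|H\|_2\le1$, and $R$ is diagonal with entries in $[0,1-1/\kappa]$. Thus $A$ is positive definite, the inner splittings are $\kappa$-symmetric, and $\gamma\le\tau$.

The synchronous two-stage method converges for (15) with any numbers of inner iterations. Indeed, its iteration matrices have the form $I-QA$ with $I/\kappa\preceq Q\preceq I$. They are self-adjoint in the $A$-inner product, with spectrum in $[-\tau,1-(1-\tau)/\kappa]$.

The construction uses the classical fact that triangular truncation of the Hilbert matrix increases its norm by a logarithmic factor; see Kwapień and Pełczyński [13]. We include a proof of the form we need.

**Lemma 4.1.** *Let $H$ be the $n\times n$ matrix with entries $1/\bigl(\pi(n+\tfrac32-j-k)\bigr)$. Let $T$ be obtained from $H$ by setting the entries with $j+k>n+1$ to zero. Then $H$ and $T$ are symmetric, $\|H\|_2\le1$, and $\rho(T)\ge(\ln n+\tfrac12)/\pi$.*

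*Proof.* The numbers $1/(\pi(k+\frac12))$, $k\in\mathbb Z$, are the Fourier coefficients of $\mathrm ie^{-\mathrm ix/2}$ on $(0,2\pi)$. With its columns reversed, $H$ is thus a Toeplitz matrix whose symbol has modulus one. Hence $\|H\|_2\le1$. The Rayleigh quotient of $T$ at the vector of ones is

$$\frac1{\pi n}\sum_{k=0}^{n-1}\frac{n-k}{k+\frac12}\ge\frac1\pi\Bigl(\sum_{k=0}^{n-1}\frac1{k+\frac12}-1\Bigr)\ge\frac1\pi\Bigl(1+\ln\frac{2n}3\Bigr)\ge\frac{\ln n+\frac12}{\pi}.\qquad\square$$

**Theorem 4.2.** *Let $n\ge24$, $s\ge1$ and $\kappa\ge s\,n^{8(n-1)}$. There is a problem (15), with blocks of order $n$ and $\gamma\le\pi/\ln n$, whose outer iterates are unbounded for some initial vector and some periodic ordered schedule. The schedule can be chosen to have either of the following properties.*

*(a) It is outer asynchronous, with exactly $s$ inner iterations, and both processors work at the same speed.*

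*(b) It has at least $s$ inner iterations, and every inner step uses the newest outer iterate of the other processor, without delay. In this case the speeds vary.*

*Proof.* Take $b=0$, $H$ from Lemma 4.1, $\tau=\pi/\ln n<1$ and $K=n^4$. For $j,h=1,\ldots,n$ put

$$\lambda_j=\frac1{sK^{2(n-j)}},\qquad d_h=sK^{2(n-h)+1}.$$

Let $d_{n+1}=0$, $R=\operatorname{diag}(1-\lambda_j)$ and $E_h=R^{d_h}$. Note that $1/\kappa\le\lambda_j\le1$. Let $\Pi_h$ be the projection onto the first $h$ coordinates.

The product $d_h\lambda_j=K^{2(j-h)+1}$ is at least $K$ if $j\ge h$, and at most $1/K$ if $j<h$. From $1-d\lambda\le(1-\lambda)^d\le e^{-d\lambda}$ and $E_{n+1}=I$ we get

$$\|E_h-\Pi_{h-1}\|_2\le1/K,\qquad h=1,\ldots,n+1. \tag{16}$$

The schedule consists of rounds in which each processor makes $d_1$ inner steps. One processor is the sender and the other is the receiver, and they exchange roles after each round. Let their values at the start of a round be $v$ and $w$, respectively, and put $u=v-\tau Hw$.

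The sender uses $w$ throughout the round. By (5), its value after $d_{n+2-h}$ steps is

$$v_h=\tau Hw+E_{n+2-h}u,\qquad h=1,\ldots,n+1.$$

For $h=1,\ldots,n$, the receiver uses $v_h$ in its steps $d_1-d_h+1,\ldots,d_1-d_{h+1}$. Neither processor ever returns to an older value, within a round or from one round to the next.

To obtain (a), end an outer iteration after every $s$ steps, noting that $s$ divides all $d_h$. Equal speeds are possible because, for $2\le h\le n$, the vector $v_h$ is ready after $d_{n+2-h}\le d_2\le d_1-d_h$ steps.

To obtain (b), let $v_2,\ldots,v_{n+1}$ be the only outer iterates which the sender produces in the round, and let the receiver make a single outer iteration. The $h$-th group of steps of the receiver is executed while the sender passes from $v_h$ to $v_{h+1}$.

In both cases the receiver ends the round with

$$\begin{aligned}v'&=E_1w+\tau\sum_{h=1}^n(E_{h+1}-E_h)Hv_h\\&=E_1w+\tau^2(I-E_1)H^2w+\tau Xu,\end{aligned}$$

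where

$$X=\sum_{h=1}^n(E_{h+1}-E_h)HE_{n+2-h}.$$

The next round starts from $v'$ and $w'=v_{n+1}$. With $u'=v'-\tau Hw'$ we find

$$\begin{bmatrix}u'\\w'\end{bmatrix}=\Phi\begin{bmatrix}u\\w\end{bmatrix},\qquad \Phi=\begin{bmatrix}\tau X-\tau HE_1&E_1(I-\tau^2H^2)\\E_1&\tau H\end{bmatrix}.$$

Now

$$T=\sum_{h=1}^n(\Pi_h-\Pi_{h-1})H\,\Pi_{n+1-h},$$

so (16) gives $\|X-T\|_2\le3n/K$. It also gives $\|E_1\|_2\le1/K$. Hence $\Phi$ differs from the symmetric matrix $\operatorname{diag}(\tau T,\tau H)$ by at most $3(n+1)/K$ in norm. By Lemma 1.3 (b) and Lemma 4.1,

$$\rho(\Phi)\ge1+\frac1{2\ln n}-\frac{12(n+1)}{n^3}>1$$

for $n\ge24$. The initial pair $(u,w)$ is arbitrary, so it can be chosen to have an unbounded orbit. □

**Corollary 4.3.** *The bounds (4) hold. In particular, there are absolute constants $c_1,c_2>0$ such that, for all $\kappa\ge1$ and $s\ge1$,*

$$\frac{c_1}{\ln\ln(16+\kappa/s)}\le\gamma_*(\kappa,s)\le\frac{c_2}{\ln\ln(16+\kappa/s)}.$$

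*Proof.* The lower bounds follow from Theorem 3.1. For large $\kappa/s$, let $n$ be the largest integer with $n^{8(n-1)}\le\kappa/s$. Then $\ln\ln(\kappa/s)=(1+o(1))\ln n$, and Theorem 4.2 gives $\gamma_*\le\pi/\ln n$. For bounded $\kappa/s$ we use $\gamma_*\le1$, which holds because the Jacobi method itself can diverge for any $\gamma>1$. □

The values of $\kappa$ in Theorem 4.2 are very large, and its role is to determine the order of the threshold. We have not closed the gap between the constants $1/9$ and $\pi$ in (4).

It remains to consider $s\to\infty$ with $\kappa$ fixed. By (9), every $\gamma<1/\sqrt2$ is eventually admissible. Theorem 2.4 relied on negative eigenvalues of $R_i$, so one might expect every $\gamma<1$ to become admissible in the symmetric case. An example of order four shows otherwise.

**Theorem 4.4.** *Let $(3/4)^{1/6}<\gamma<1$. There is a problem (15), with blocks of order two and coupling $\gamma$, which has the following property. For every sufficiently large $s$, Algorithm 1.1 has unbounded outer iterates for some initial vector and some ordered schedule with exactly $s$ inner iterations.*

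*Proof.* Take $b=0$, $\tau=\gamma$ and

$$H=\frac1{\sqrt3}\begin{bmatrix}1&\sqrt2\\\sqrt2&-1\end{bmatrix},\qquad R=\begin{bmatrix}\alpha&0\\0&0\end{bmatrix},\qquad Z=\gamma^3\bigl(RH+(I-R)HR\bigr).$$

Then $H^2=I$. At $\alpha=1$, the matrix $Z$ has the simple eigenvalue $2\gamma^3/\sqrt3>1$. Fix $\alpha\in(0,1)$ such that $Z$ still has a real eigenvalue $\lambda>1$, with eigenvector $v_0$.

Let $[f,g]$ denote an outer iteration which uses the iterate $f$ of the other processor in its first $s-1$ steps, and $g$ in its last step. Started from $y$, it produces

$$R^sy+\gamma(R-R^s)Hf+\gamma(I-R)Hg. \tag{17}$$

A round starts from a state $(v,w,y)$. Here $v,w$ are the last two outer iterates of the first processor, in this order, and $y$ is the last outer iterate of the second. The round has three parts.

1. The second processor performs $[v,v]$ and $[w,w]$, obtaining $v_1$ and $w_1$.
2. The first performs $[v_1,v_1]$, $[v_1,w_1]$ and $[w_1,w_1]$, obtaining $f_1$, $f_2$ and $f_3$.
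3. The second performs $[f_1,f_2]$ and $[f_3,f_3]$, obtaining $v'$ and $w'$.

The processors then exchange roles, and the new state is $(v',w',f_3)=\Phi_s(v,w,y)$. This schedule is ordered.

By (17), the matrices $\Phi_s$ have a limit $\Phi_\infty$ as $s\to\infty$. In this limit the state $(v,0,0)$ leads to

$$v_1=\gamma Hv,\qquad f_1=\gamma^2v,\qquad f_2=\gamma^2Rv,\qquad v'=Zv,\qquad w_1=f_3=w'=0.$$

So $(v_0,0,0)$ is an eigenvector of $\Phi_\infty$ for the eigenvalue $\lambda$.

Start the algorithm from the blocks $v_0$ and $0$, and let the first processor make one outer iteration. This gives the state $(v_0,R^sv_0,0)$, which tends to $(v_0,0,0)$. Choose a circle around the origin, with radius in $(1,\lambda)$, which avoids the spectrum of $\Phi_\infty$. The spectral projection of $\Phi_s$ for the exterior of this circle converges to that of $\Phi_\infty$. For large $s$ it therefore does not annihilate our state, and the orbit of this state is unbounded. □

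Since $(3/4)^{1/6}<0.954$, Theorems 2.3 and 4.4 give

$$1/\sqrt2\le\lim_{s\to\infty}\gamma_*(\kappa,s)\le0.954$$

for all sufficiently large $\kappa$. We do not know the exact value of this limit. For the problem of Theorem 4.4 and large $s$, the synchronous method converges, and by (3) so does the outer asynchronous method under every schedule. The three methods, which converge under the same hypotheses in [11], thus cannot be treated alike for positive definite matrices.
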